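\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\Sym}{\operatorname{Sym}}
\newcommand{\dd}{\,\mathrm{d}}

\title{The price of omitting second derivatives in local estimation\\ of non-normalized models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study estimators that access a non-normalized density only through its logarithm and the derivatives thereof at the observations. We first show that a continuous, polynomially bounded loss of two observations and their scores is proper if, and only if, it is a kernel Stein discrepancy up to a model-free term. Our main result gives the worst-case sample size needed for a fixed accuracy in one-parameter exponential tilts of the $d$-dimensional standard normal law. We assume that the sufficient statistic has a $1/8$-Lipschitz gradient and that the Fisher information is of order $\sigma^2$, where $C_0d^{-1/2}\le\sigma\le1$. With values and gradients, this sample size is $\exp\{\Theta(\sigma^{-1}\sqrt d\,\log(\sigma\sqrt d))\}$, as it is with values alone. With second derivatives it drops to $\Theta(d/\sigma^4)$, which score matching attains. All models involved are uniformly strongly log-concave.
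\end{abstract}

\section{Introduction}
When the normalization constant of a parametric model is intractable, it is natural to base inference on the score $\nabla\log p_\vartheta$, in which the constant cancels. The score matching method of \citet{H05} does so, but it also needs the divergence of the score, and hence second derivatives of the density. \citet{BEK21} proposed minimum $L^q$-distance estimators on the positive half axis which need nothing but the values of $p_\vartheta'/p_\vartheta$ at the data, and which beat score matching clearly in their simulations. They found it surprising that their criterion, derived from a fixed point identity for distribution functions, is a Stein discrepancy in the sense of \citet{HM18}. They also named the availability of multivariate versions as the major advantage of competing methods, and asked whether their own approach can be generalized at all.

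Multivariate estimators that avoid second derivatives do exist. Examples are the minimizers of kernel Stein discrepancies [see \citet{CSG16} and \citet{LLJ16} for the discrepancy, and \citet{BBDGM19} for matrix kernels and estimation], Stein's method of moments with model-free test functions [\citet{EFGPS25}], Stein discrepancies with a learned critic [\citet{GWJDZ20}], and the density ratio method of \citet{UKTM20}. Two questions remain. Are there valid criteria built from first derivatives other than Stein discrepancies? And can any method of this kind keep up with score matching as the dimension grows?

For the first question, the closest results concern losses of a single observation. \citet{PDL12} showed on the line that there are no proper local scoring rules of odd order, and \citet{EG12} characterized those of order two. \citet{NY26} recently constructed Stein operators from a class of proper scoring rules. The $L^2$-criterion of \citet{BEK21} escapes the obstruction at order one because it involves two observations at a time, that is, it is a multi-observation loss in the sense of \citet{CFMW17}. We prove that, among continuous losses of polynomial growth in two observations and their scores, kernel Stein discrepancies are the only proper ones. For smooth losses of more observations we obtain a similar representation with a data-dependent kernel.

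Our main result answers the second question in the negative, in the minimax sense. We consider one-parameter exponential tilts of the standard normal law on $\R^d$ which are uniformly strongly log-concave and have a Lipschitz score. If the Fisher information is of order one, score matching reaches a fixed accuracy with $O(d)$ observations. In contrast, every estimator that sees only values and gradients of the non-normalized log-density at the data needs $d^{c\sqrt d}$ observations in the worst case. If the Fisher information is a large constant multiple of $1/d$, the two sample sizes are of order $d^3$ and $e^{cd}$. We prove matching bounds in the whole range between these cases. They also show that score matching needs the optimal order of observations among the estimators that see two derivatives at the data.

Earlier negative results are of a different kind. \citet{GM17} showed that certain kernels fail to detect non-convergence. \citet{DM21} separated a fixed kernel from learned features, which leaves open whether a good choice of features removes the difficulty. \citet{CAKAS25} gave lower bounds for estimating the value of a kernel Stein discrepancy, and \citet{KHR23} traced the inefficiency of score matching to poor isoperimetry. Our lower bound concerns a single real parameter, covers all kernels and critics that can be chosen from the available information, and holds for models with Poincar\'e constant at most two.

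In Section \ref{sec:order} we define the classes of estimators, and in Section \ref{sec:char} we characterize proper losses. Section \ref{sec:main} states the main theorem. Its upper bounds are obtained from the examples in Sections \ref{sec:sm} and \ref{sec:hermite}, and its lower bounds are proven in Section \ref{sec:lower}. We close with comments in Section \ref{sec:notes}. The more technical proofs are collected in two appendices.

\section{Local estimators}\label{sec:order}
Let $p_\vartheta\propto\widetilde p_\vartheta$ be a parametric family of positive densities on $\R^d$, and let $X_1,\dots,X_n$ be independent and identically distributed (i.i.d.) with density $p_{\vartheta_0}$. An \emph{estimator of order $r$} is a measurable, possibly randomized, function of the observations and of the maps
\[
\vartheta\mapsto\partial^\alpha\log\widetilde p_\vartheta(X_j),\qquad |\alpha|\le r,\quad j=1,\dots,n,
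\]
where the derivatives are taken in the sample variable. The same function has to be used for all models in the class under consideration, so that the model enters through these quantities only. There is no restriction on computing time.

Score matching has order two. To describe the usual estimators of order one, write
\[
(\mathcal Sf)(x,a)=\dv f(x)+f(x)\cdot a,\qquad x,a\in\R^d,
\]
for the Stein operator applied to a vector field $f$, and put $s_p=\nabla\log p$. A minimizer of
\[
\vartheta\mapsto\sup_{f\in\mathcal G}\Big|\frac1n\sum_{j=1}^n(\mathcal Sf)\big(X_j,s_{p_\vartheta}(X_j)\big)\Big|
\]
has order one whenever the class $\mathcal G$ is fixed, or is selected from the observations and from the values and gradients of the log-densities there. Noise-contrastive estimation [\citet{GH12}] is not local in our sense, since it evaluates the model at additional points.

Throughout, $|\cdot|$ is the Euclidean norm and $\gamma$ is the standard normal law on $\R^d$. The letters $c$ and $C$ denote positive constants that may change from line to line. They are absolute everywhere except in Section \ref{sec:char} and Appendix \ref{app:char}.

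\section{A characterization of proper losses}\label{sec:char}
Let $\mathcal P$ be the set of positive probability densities $p$ on $\R^d$ with finite moments of all orders such that $\log p$ is locally Lipschitz and $|s_p(x)|\le C(1+|x|)$ almost everywhere, for some $C=C(p)$. A \emph{loss of degree $m$} is a continuous function $L(z_1,\dots,z_m)$ of $z_i=(x_i,a_i)\in\R^d\times\R^d$ which is symmetric in $z_1,\dots,z_m$ and grows at most polynomially. For $p,q\in\mathcal P$ and i.i.d.\ $X_i\sim p$ we set
\[
R(p,q)=\E\,L\big((X_1,s_q(X_1)),\dots,(X_m,s_q(X_m))\big).
\]
We call $L$ \emph{proper} if $R(p,q)\ge R(p,p)$ for all $p,q\in\mathcal P$. This says that the true parameter minimizes the expected loss in every model contained in $\mathcal P$.

A matrix kernel $K:\R^d\times\R^d\to\R^{d\times d}$ is positive semidefinite if $K(x,y)=K(y,x)^\top$ and all finite sums $\sum_{i,j}v_i^\top K(x_i,x_j)v_j$ are non-negative. We write $\dv_2K(x,y)$ for the vector with entries $\sum_j\partial_{y_j}K_{ij}(x,y)$, taken in the sense of distributions for each fixed $x$.

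\begin{theorem}[Characterization]\label{thm:char}
Let $L$ be a loss of degree $m$.
\begin{itemize}
\item[(i)] For $m=1$, the loss is proper if, and only if, it does not depend on $a_1$.
\item[(ii)] For $m=2$, the loss is proper if, and only if,
\begin{equation}\label{eq:ksd}
L\big((x,a),(y,b)\big)=a^\top K(x,y)\,b+a\cdot\dv_2K(x,y)+b\cdot\dv_2K(y,x)+L_0(x,y)
\end{equation}
with a positive semidefinite matrix kernel $K$, where $K$, $\dv_2K$, and $L_0$ are continuous and of polynomial growth. In this case, with $\Delta_{q,p}=s_q-s_p$,
\begin{equation}\label{eq:div}
R(p,q)-R(p,p)=\E\big[\Delta_{q,p}(X_1)^\top K(X_1,X_2)\,\Delta_{q,p}(X_2)\big].
\end{equation}
\item[(iii)] Let $m\ge3$, and let $L$ be smooth with all derivatives of polynomial growth. If $L$ is proper, there is a smooth matrix function $K(x_1,x_2;z_3,\dots,z_m)$ such that
\[
L=L_0(x_1,\dots,x_m)+\Sym\big(\mathcal S_1\mathcal S_2K\big).
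\]
Here $\mathcal S_i$ acts on the $i$-th index of $K$ and in the variable $z_i$, and $\Sym$ averages over the permutations of $z_1,\dots,z_m$.
\end{itemize}
\end{theorem}

The proof is given in Appendix \ref{app:char}. The right-hand side of \eqref{eq:div} is the squared kernel Stein discrepancy, so the sufficiency in (ii) is known. The necessity is the new part.

\begin{remark}
After passing to the logarithms of the observations, the squared $L^2$-criterion of \citet{BEK21} with weight function $w$ is the $V$-statistic of a loss of the form \eqref{eq:ksd}, with
\[
K(x,y)=\int_0^\infty\min\{1,te^{-x}\}\min\{1,te^{-y}\}\,w(t)\dd t.
\]
By Theorem \ref{thm:char}, any other construction of a proper loss of degree two would also have produced a Stein discrepancy.
\end{remark}

\section{Sample complexity}\label{sec:main}
We now drop all structural assumptions on the estimator. For $T:\R^d\to\R$, consider the model
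\begin{equation}\label{eq:model}
\widetilde p_\vartheta(x)=\exp\big(-|x|^2/2+\vartheta\,T(x)\big),\qquad\vartheta\in[0,1],
\end{equation}
and put $A(\vartheta)=\log\int e^{\vartheta T}\dd\gamma$. The density of $p_\vartheta$ with respect to $\gamma$ is $\rho_\vartheta=e^{\vartheta T-A(\vartheta)}$. For $0<\sigma\le1$, let $\mathfrak T(d,\sigma)$ be the class of all $T$ that satisfy the following regularity conditions.
\begin{itemize}
\item[\bf(R1)] The function $T$ is differentiable, and $\nabla T$ is Lipschitz with constant $1/8$.
\item[\bf(R2)] The Fisher information satisfies $\sigma^2/2\le A''(\vartheta)\le2\sigma^2$ for $|\vartheta|\le4$.
\end{itemize}
By (R1), the Hessian $\nabla^2T$ exists almost everywhere, and $\frac12I\preceq-\nabla^2\log\widetilde p_\vartheta\preceq\frac32I$ for $|\vartheta|\le4$. Both conditions are unaffected if a constant is added to $T$, which merely changes the unknown normalization.

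In the model \eqref{eq:model}, an estimator of order $r$ is a function of $X_j$ and $\partial^\alpha T(X_j)$ for $|\alpha|\le r$ and $j\le n$. It may depend on $d$ and $\sigma$. For $r=0,1,2$ we define the minimax risk
\[
M_r(n)=\inf_{\widehat\vartheta_n\text{ of order }r}\ \sup_{T\in\mathfrak T(d,\sigma)}\ \sup_{\vartheta_0\in[0,1]}\E\big(\widehat\vartheta_n-\vartheta_0\big)^2.
\]
Clearly $M_2(n)\le M_1(n)\le M_0(n)\le1/4$, where the last bound is attained by ignoring the data and reporting $1/2$.

\begin{theorem}[Sample complexity]\label{thm:main}
There are absolute constants $C_0,c,C>0$ with the following property. Let $C_0/\sqrt d\le\sigma\le1$, and put
\[
\Lambda=\frac{\sqrt d}{\sigma}\log\big(\sigma\sqrt d\big).
\]
\begin{itemize}
\item[(i)] We have $M_1(n)\ge1/5$ for $n\le e^{c\Lambda}$, and $M_0(n)\le1/10$ for $n\ge e^{C\Lambda}$. Moreover, there is a minimum kernel Stein discrepancy estimator whose maximal risk is at most $e^{C\Lambda}/n$ for every $n$.
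\item[(ii)] We have $M_2(n)\ge1/5$ for $n\le cd/\sigma^4$. The score matching estimator, restricted to $[0,1]$, has maximal risk at most $Cd/(n\sigma^4)$ for every $n$.
\end{itemize}
\end{theorem}

For comparison, (R2) implies that the maximum likelihood estimator, which needs the function $A$, is within $2\sigma^{-2}|\frac1n\sum_jT(X_j)-A'(\vartheta_0)|$ of $\vartheta_0$. Its risk is thus at most $8/(n\sigma^2)$. Table \ref{tab} displays the two ends of the range of $\sigma$.

\begin{table}[h]
\centering
\begin{tabular}{c||c|c|c}
 & order $0$ or $1$ & order $2$ & maximum likelihood\\ \hline
$\sigma=1$ & $d^{\Theta(\sqrt d)}$ & $\Theta(d)$ & $O(1)$\\
$\sigma=C_0/\sqrt d$ & $e^{\Theta(d)}$ & $\Theta(d^3)$ & $O(d)$
\end{tabular}
\caption{Sample size needed for a maximal risk of $1/10$ over $\mathfrak T(d,\sigma)$.}\label{tab}
\end{table}

In the proof we write $\kappa=\sqrt d/\sigma$ and take $C_0\ge e$. Then $\sqrt d\le\kappa\le d/C_0$ and $\Lambda=\kappa\log(d/\kappa)\ge\kappa$. In particular, fixed powers of $d$ and $1/\sigma$ can be absorbed into $e^{C\Lambda}$. For the Poincar\'e inequality, Bochner's identity, hypercontractivity, and Gaussian concentration, we refer to \citet{BGL14}.

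\section{Example: Score matching}\label{sec:sm}
Let $T\in\mathfrak T(d,\sigma)$ and $|\vartheta|\le4$, and define
\[
g_\vartheta=\E_\vartheta|\nabla T|^2,\qquad \mathcal L_\vartheta T=\Delta T-x\cdot\nabla T+\vartheta|\nabla T|^2.
\]
Integration by parts gives $\E_\vartheta\mathcal L_\vartheta T=0$ and $g_\vartheta=-\Cov_\vartheta(T,\mathcal L_\vartheta T)$. Bochner's identity, which extends to functions satisfying (R1) by mollification and dominated convergence, yields
\[
\E_\vartheta(\mathcal L_\vartheta T)^2=\E_\vartheta\|\nabla^2T\|_{\mathrm{HS}}^2+\E_\vartheta\big[\nabla T^\top(I-\vartheta\nabla^2T)\nabla T\big]\le\frac d{64}+\frac32g_\vartheta .
\]
By the Cauchy--Schwarz inequality and (R2), $g_\vartheta^2\le\sigma^2d/32+3\sigma^2g_\vartheta$, so that $g_\vartheta\le3\sigma^2+\sigma\sqrt{d/32}$. The Poincar\'e constant of $p_\vartheta$ is at most $2$, which gives $g_\vartheta\ge A''(\vartheta)/2$ and $\Var_\vartheta|\nabla T|^2\le g_\vartheta/8$. In summary,
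\begin{equation}\label{eq:g}
\sigma^2/4\le g_\vartheta\le4\sigma\sqrt d\qquad\text{and}\qquad\E_\vartheta(\mathcal L_\vartheta T)^2\le7d.
\end{equation}

The score matching estimator $\widehat\vartheta_n^{SM}$ is the projection onto $[0,1]$ of
\[
\frac{\sum_j\big(X_j\cdot\nabla T(X_j)-\Delta T(X_j)\big)}{\sum_j|\nabla T(X_j)|^2}=\vartheta_0-\frac{\frac1n\sum_j\mathcal L_{\vartheta_0}T(X_j)}{\frac1n\sum_j|\nabla T(X_j)|^2},
\]
with an arbitrary value in $[0,1]$ if the denominator vanishes. By Chebyshev's inequality, the last denominator is smaller than $g_{\vartheta_0}/2$ with probability at most $1/(2ng_{\vartheta_0})$. Therefore,
\[
\E\big(\widehat\vartheta_n^{SM}-\vartheta_0\big)^2\le\frac{28d}{ng_{\vartheta_0}^2}+\frac1{2ng_{\vartheta_0}}\le\frac{450\,d}{n\sigma^4},
\]
which is the upper bound in Theorem \ref{thm:main} (ii).

\section{Example: Hermite features}\label{sec:hermite}
The two estimators of this section do not change if a constant is added to $T$. We may thus assume $A'(0)=0$, so that $0\le A(\vartheta)\le\vartheta^2$ for $|\vartheta|\le4$. Let $h_\alpha$ be the orthonormal Hermite polynomials in $L^2(\gamma)$, and let $\langle\cdot,\cdot\rangle$ be the inner product of that space. Put $D=\lceil120\kappa\rceil$. The number of multi-indices with $|\alpha|\le D$ is
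\[
N=\binom{d+D}{D}\le\big(e(1+d/D)\big)^D\le e^{C\Lambda}.
\]
For $0<|\vartheta|\le1$ define $H_\vartheta=(\rho_\vartheta-1)/\vartheta$, and let $H_0=T$. These functions are centered under $\gamma$, and $\nabla H_\vartheta=\rho_\vartheta\nabla T$.

\begin{lemma}\label{lem:hermite}
For $|\vartheta|\le1$ we have $\sigma^2/4\le\sum_{1\le|\alpha|\le D}\langle H_\vartheta,h_\alpha\rangle^2\le9\sigma^2$.
\end{lemma}
\begin{proof}
By (R2), the quantity $\log\int\rho_\vartheta^2\dd\gamma=A(2\vartheta)-2A(\vartheta)+A(0)$ lies between $\sigma^2\vartheta^2/2$ and $2\sigma^2\vartheta^2$. Hence $\sigma^2/2\le\int H_\vartheta^2\dd\gamma\le(e^2-1)\sigma^2$. Moreover, \eqref{eq:g} gives
\[
\sum_\alpha|\alpha|\,\langle H_\vartheta,h_\alpha\rangle^2=\int|\nabla H_\vartheta|^2\dd\gamma=g_{2\vartheta}\int\rho_\vartheta^2\dd\gamma\le30\sigma\sqrt d.
\]
The indices with $|\alpha|>D$ thus contribute at most $\sigma^2/4$ to $\int H_\vartheta^2\dd\gamma$.
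\end{proof}

We first consider the kernel $K(x,y)=\sum_{|\alpha|\le D}h_\alpha(x)h_\alpha(y)\,I$. Stack the vectors $\nabla h_\alpha(x)-xh_\alpha(x)$ into $U(x)\in\R^{dN}$, and the vectors $h_\alpha(x)\nabla T(x)$ into $V(x)\in\R^{dN}$. With sample means $\overline U_n$ and $\overline V_n$, the minimum kernel Stein discrepancy estimator is
\[
\widehat\vartheta_n^{K}=\arg\min\big\{|\overline U_n+\vartheta\overline V_n|^2\ \big|\ \vartheta\in[0,1]\big\}.
\]
Stein's identity gives $\E[U(X_1)+\vartheta_0V(X_1)]=0$. The entries of $\E V(X_1)$ are
\[
\langle\partial_iH_{\vartheta_0},h_\alpha\rangle=\sqrt{\alpha_i+1}\,\langle H_{\vartheta_0},h_{\alpha+e_i}\rangle,
\]
so $|\E V(X_1)|\ge\sigma/2$ by Lemma \ref{lem:hermite}. The entries of $U$ are $-\sqrt{\alpha_i+1}\,h_{\alpha+e_i}$. Hypercontractivity gives $\|h_\alpha\|_{L^s(\gamma)}\le(s-1)^{|\alpha|/2}$ for $s\ge2$. We also have $\|\rho_{\vartheta_0}\|_{L^2(\gamma)}\le e$, and $\|\nabla T\|_{L^8(\gamma)}\le C\sqrt d$ by (R1) and \eqref{eq:g}. H\"older's inequality now shows that $\E|U(X_1)|^2+\E|V(X_1)|^2\le e^{C\Lambda}$.

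On the event $|\overline V_n|\ge\sigma/4$, the error of $\widehat\vartheta_n^K$ is at most $4|\overline U_n+\vartheta_0\overline V_n|/\sigma$. By Chebyshev's inequality, the complement of this event has probability at most $e^{C\Lambda}/n$. Hence the risk of $\widehat\vartheta_n^K$ is at most $e^{C\Lambda}/n$.

For an estimator of order zero, we minimize over the grid $\vartheta\in\{0,0.01,\dots,1\}$ the norm of
\[
\widehat m(\vartheta)=\left(\frac{\frac1n\sum_jh_\alpha(X_j)e^{-\vartheta T(X_j)}}{\frac1n\sum_je^{-\vartheta T(X_j)}}\right)_{1\le|\alpha|\le D}.
\]
Put $t=\vartheta_0-\vartheta$. Replacing the sample means by expectations gives the vector $m(\vartheta)=(t\langle H_t,h_\alpha\rangle)_\alpha$, whose norm lies between $\sigma|t|/2$ and $3\sigma|t|$. The denominator has expectation $e^{A(t)-A(\vartheta_0)}\ge1/e$, and for $0\le|\alpha|\le D$,
\[
\E\big[h_\alpha(X_1)^2e^{-2\vartheta T(X_1)}\big]\le\|h_\alpha\|_{L^4(\gamma)}^2\,e^{A(2\vartheta_0-4\vartheta)/2}\le3^De^8.
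\]
Thus, with probability at least $1-CN3^D/(n\sigma^2)$, we have $|\widehat m-m|\le\sigma/100$ at all grid points. On this event the minimizer $\widehat\vartheta_n$ satisfies $\sigma|\widehat\vartheta_n-\vartheta_0|/2\le3\sigma/200+2\sigma/100$, that is, $|\widehat\vartheta_n-\vartheta_0|\le0.07$. Its risk is therefore at most $1/10$ for $n\ge e^{C\Lambda}$. This completes the upper bounds in Theorem \ref{thm:main}.

\section{The lower bounds}\label{sec:lower}
The idea is to draw $T$ from a Gaussian random field of constant variance. At each point, the value of such a field is independent of its gradient. Sampling from the tilted density shifts the observed values by a constant and leaves the law of the observed gradients unchanged. This shift is indistinguishable from a change of the normalization. An estimator of order one then has no information until two observations are close enough to be correlated. The Hessian, on the other hand, is correlated with the value, which is what score matching exploits.

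In this section and in Appendix \ref{app:lower}, $o(1)$ denotes a term that tends to zero as $\sigma\sqrt d\to\infty$, uniformly in all other quantities. Note that this limit forces $d\to\infty$. All statements are made for sufficiently large $\sigma\sqrt d$.

Let $G$ be a standard Gaussian element of the space of symmetric $k$-tensors on $\R^d$, and let $Z(y)=\langle G,y^{\otimes k}\rangle$. This random polynomial has covariance $(y\cdot y')^k$, and is the Hamiltonian of the pure spherical spin glass. We use its expansion around a unit vector $u$ [cf.\ \citet{S17}]. For $a\in\R$ and $b\perp u$,
\begin{equation}\label{eq:expand}
Z(au+b)=\sum_{i=0}^k\binom ki^{1/2}a^{k-i}Z_i^u(b),\qquad Z_i^u(b)=\Big\langle G,\binom ki^{1/2}\Sym\big(u^{\otimes(k-i)}\otimes b^{\otimes i}\big)\Big\rangle .
\end{equation}
The $Z_i^u$ are independent homogeneous polynomials on $u^\perp$ with covariances $(b\cdot b')^i$.

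Let $c_1\in(0,1]$ be a small absolute constant, which is fixed in Appendix \ref{app:lower}. Take an even integer $k$ with $8\le k\le c_1\kappa$, and put
\[
k'=2d^2,\qquad\varepsilon=\frac{c_1\sqrt d}{k'},\qquad v^2=\sigma^2+\varepsilon^2,\qquad\delta=(k/d)^{k/8}.
\]
Let $Z'$ be an independent polynomial of degree $k'$ of the same type, with tensor $G'$. Writing $\widehat x=x/|x|$, we define
\[
F(x)=\sigma Z(\widehat x)+\varepsilon Z'(\widehat x),\qquad x\neq0.
\]
This field has variance $v^2$ at every point. Its second summand is tiny, and serves to add noise to the Hessian. The field does not satisfy (R1), but it can be repaired on a set of exponentially small measure.

\begin{lemma}\label{lem:repair}
There are a random function $T\in\mathfrak T(d,\sigma)$, a random closed set $E\subset\R^d\setminus\{0\}$, and an event $\Omega_0$ of probability $1-o(1)$, all determined by $(G,G')$, such that the following holds on $\Omega_0$. Almost everywhere on $E$, the functions $T$ and $F$ agree together with their derivatives up to order two. Moreover, for $\vartheta\in\{0,1\}$ and $f_\vartheta=\exp(\vartheta F-\vartheta^2v^2/2)$,
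\[
\int|\rho_\vartheta-f_\vartheta|\dd\gamma\le C\delta\qquad\text{and}\qquad\int_{E^c}\rho_\vartheta\dd\gamma\le C\delta .
\]
\end{lemma}

For a unit vector $u$, consider the orthonormal tensors
\begin{equation}\label{eq:basis}
\binom ki^{1/2}\Sym\big(u^{\otimes(k-i)}\otimes B\big),\qquad i=0,1,2,
\end{equation}
where $B$ runs through an orthonormal basis of the symmetric $i$-tensors on $u^\perp$, chosen measurably in $u$. Let $W(u)$ list the coordinates of $G$ along these tensors, followed by the corresponding coordinates of $G'$. Thus $W(u)$ consists of the coefficients of $Z_i^u$ and $Z_i'^u$ for $i\le2$, and has at most $2d^2$ entries. Let $\mathbf e$ be the vector with entry $\sigma$ at the position of $Z_0^u$, entry $\varepsilon$ at the position of $Z_0'^u$, and zeros elsewhere.

\begin{lemma}\label{lem:decouple}
Let $\vartheta\in\{0,1\}$ and $nd\le(d/k)^{k/64}$. Draw $T$ as in Lemma \ref{lem:repair}, and then draw $X_1,\dots,X_n$ independently from $p_\vartheta$. The law of $(X_j,W(\widehat X_j))_{j\le n}$ is within total variation distance $o(1)$ of $\big(\gamma\otimes\mathcal N(\vartheta\mathbf e,I)\big)^{\otimes n}$.
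\end{lemma}

The proofs of both lemmas are deferred to Appendix \ref{app:lower}.

\begin{proof}[Proof of the lower bounds in Theorem \ref{thm:main}]
We compare two experiments. In the first, the statistic is $T$ and $\vartheta_0=0$. In the second, the statistic is $T-t_0$ for a constant $t_0$, and $\vartheta_0=1$. Let $P_0$ and $P_1$ be the laws of the information available to the estimator, averaged over $T$. Since $y^2+(1-y)^2\ge1/2$ for all real $y$, every estimator has maximal risk at least
\begin{equation}\label{eq:lecam}
\frac12\Big(\int\widehat\vartheta_n^{\,2}\dd P_0+\int(1-\widehat\vartheta_n)^2\dd P_1\Big)\ge\frac14\big(1-d_{TV}(P_0,P_1)\big).
\end{equation}

Suppose that $nd\le(d/k)^{k/64}$, so that $n\delta=o(1)$. By Lemma \ref{lem:repair}, we may replace the value and derivatives of $T$ at each $X_j$ by those of $F$, at a cost of $o(1)$ in total variation. As $F$ is constant along rays, its derivatives up to order $r\le2$ at $x$ are determined by $x$ and by the terms of degree at most $r$ in the following expansion, in which $u=\widehat x$, $b\perp u$, and the superscript $u$ is omitted:
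\begin{align}\label{eq:jet}
F\big(\sqrt{1-|b|^2}\,u+b\big)&=\big(\sigma Z_0+\varepsilon Z_0'\big)+\big(\sigma\sqrt k\,Z_1(b)+\varepsilon\sqrt{k'}\,Z_1'(b)\big)\nonumber\\
&\quad+\sigma\binom k2^{1/2}Z_2(b)+\varepsilon\binom{k'}2^{1/2}Z_2'(b)-\big(\sigma kZ_0+\varepsilon k'Z_0'\big)\frac{|b|^2}2+O(|b|^3).
\end{align}
By Lemma \ref{lem:decouple}, at a further cost of $o(1)$, we may take all $X_j$ and all coefficient vectors to be independent, with laws $\gamma$ and $\mathcal N(\vartheta_0\mathbf e,I)$. The shift by $\mathbf e$ has exactly two effects on the terms displayed in \eqref{eq:jet}. It raises the constant term by $v^2$, and it raises $\sigma kZ_0+\varepsilon k'Z_0'$ by $\sigma^2k+\varepsilon^2k'$.

For (i), take $t_0=v^2$. This cancels the first effect, and an estimator of order one does not see the second. Hence $d_{TV}(P_0,P_1)=o(1)$. Let $k$ be the largest even integer not exceeding $c_1\kappa$. Then $(k/64)\log(d/k)\ge c_1\Lambda/128$, while $(\log d)/\Lambda=o(1)$. The condition on $n$ thus holds for $n\le e^{c\Lambda}$, and \eqref{eq:lecam} gives $M_1(n)\ge1/5$ if $C_0$ is large enough.

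For (ii), take $k=320$. The condition on $n$ then holds for all $n\le d/\sigma^4$, because $d/\sigma^4\le d^3$. Put
\[
\beta=\frac{\sigma^2k+\varepsilon^2k'}{\varepsilon k'}=\frac{\sigma^2k}{c_1\sqrt d}+\varepsilon\le\frac{C\sigma^2}{\sqrt d}\qquad\text{and}\qquad t_0=v^2-\varepsilon\beta,
\]
where we used $\varepsilon\le d^{-3/2}\le\sigma^2/\sqrt d$. Shifting by $\mathbf e$ and subtracting $t_0$ has the same effect on \eqref{eq:jet} as shifting the single standard normal coordinate $Z_0'$ by $\beta$. Therefore,
\[
d_{TV}(P_0,P_1)\le\beta\sqrt n+o(1).
\]
This is at most $1/5$ if $n\le cd/\sigma^4$ and $C_0$ is large enough, and the claim follows from \eqref{eq:lecam}.
\end{proof}

\section{Notes and comments}\label{sec:notes}
For the question raised by \citet{BEK21}, our results give an answer in two parts. The multivariate analogues of their $L^2$-criterion, understood as proper losses of degree two, are precisely the losses \eqref{eq:ksd}. However, no estimator of order one, whichever norm, weight function, or adaptive tuning it employs, has polynomial sample complexity over $\mathfrak T(d,\sigma)$ in the range of Theorem \ref{thm:main}. To obtain it, one has to differentiate twice or to use information on the model away from the data.

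The lower bounds are worst-case statements about this mode of access to the model. They do not apply to test functions that are derived analytically from a formula for $T$. Nor do they exclude good behavior on smaller classes, such as polynomials of bounded degree. The functions $T$ behind Theorem \ref{thm:main} (i) depend on a superpolynomial number of random coefficients, and we do not know whether a computational version of that bound holds for models with a short description.

The bounds in Theorem \ref{thm:main} match at a fixed accuracy. We have not determined the constant in the exponent, or the order of $M_r(n)$ for every $n$. Finally, Theorem \ref{thm:char} concerns losses that depend on the model through the score alone. Losses that also involve the ratios $\widetilde p_\vartheta(X_i)/\widetilde p_\vartheta(X_j)$ are subject to Theorem \ref{thm:main}, but are not classified here.

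\appendix
\section{Additional material for Section \ref{sec:char}}\label{app:char}
We use two devices from the calculus of variations, namely rapidly oscillating gradients [cf.\ \citet{KP91}] and the fact that scalar null Lagrangians are affine in the gradient [cf.\ \citet{BCO81}]. We prove the versions that we need.

For $p\in\mathcal P$, let $\nu_p$ be the law of $(X,s_p(X))$ with $X\sim p$. In this appendix, convergence of measures means weak convergence with bounded moments of every order. The functional $\Phi(\nu)=\int L\dd\nu^{\otimes m}$ is continuous under this convergence.

\begin{lemma}\label{lem:osc}
Let $p\in\mathcal P$, and let $u$ be locally Lipschitz with $|\nabla u(x)|\le C(1+|x|)$. Let $\lambda_\tau:\R\to[0,1]$ be continuous functions with sum one, indexed by finitely many real numbers $\tau$. Let $w'=\sum_\tau\tau\lambda_\tau$, and assume that $pe^{w(u)}$ is proportional to some $q\in\mathcal P$. Then there are $q_j\in\mathcal P$ with $q_j/q\to1$ uniformly such that, for every $r\in\mathcal P$ and $X\sim r$, the law of $(X,s_{q_j}(X))$ converges to
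\[
\sum_\tau\lambda_\tau(u(x))\,\delta_{s_p(x)+\tau\nabla u(x)}(\mathrm da)\,r(x)\dd x.
\]
In particular, $\nu_{q_j}$ converges to this measure with $r=q$.
\end{lemma}
\begin{proof}
Split each interval $J=[i/j,(i+1)/j]$, $i\in\mathbb Z$, into pieces of lengths $\int_J\lambda_\tau$. Let $w_j$ be continuous with $w_j(0)=w(0)$ and with slope $\tau$ on the respective piece. Then $w_j\to w$ uniformly, and $\mathbf 1\{w_j'=\tau\}\to\lambda_\tau$ in the weak-$*$ topology of $L^\infty(\R)$. Take $q_j\propto pe^{w_j(u)}$. Almost everywhere, its score is $s_p+w_j'(u)\nabla u$, to be read as $s_p$ where $\nabla u=0$. By the coarea formula, $u$ maps every finite absolutely continuous measure on $\{\nabla u\ne0\}$ to an absolutely continuous measure on $\R$. The weak-$*$ convergence therefore gives the asserted weak convergence. The moments are bounded since $|s_{q_j}(x)|\le C(1+|x|)$ uniformly in $j$.
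\end{proof}

\begin{lemma}\label{lem:null}
Let $h:\R^d\times\R^d\to\R$ be continuous and of polynomial growth.
\begin{itemize}
\item[(a)] Let $p\in\mathcal P$. If $\int h(x,s_p+\nabla u)\,p\dd x$ takes the same value for all compactly supported Lipschitz functions $u$, then $h(x,a)=h(x,0)+f(x)\cdot a$ for a continuous field $f$ with $\dv(pf)=0$.
\item[(b)] If $\int h\dd\nu_p=0$ for all $p\in\mathcal P$, then $h=\mathcal Sf$ for a continuous field $f$.
\end{itemize}
The divergences are understood in the sense of distributions.
\end{lemma}
\begin{proof}
Fix a ball $B$ and $a,\xi\in\R^d$. The functions
\[
u_j(x)=\min\big\{j^{-1}\operatorname{dist}(j\xi\cdot x,\mathbb Z),\ |\xi|\operatorname{dist}(x,B^c)\big\}
\]
vanish outside $B$, are $|\xi|$-Lipschitz, and tend to zero uniformly. Outside a shrinking boundary layer of $B$, their gradients alternate between $\xi$ and $-\xi$ on slabs of equal width. In case (a), choose $u$ with $s_p+\nabla u=a$ on $B$, and compare $u$ with $u+u_j$. In case (b), choose $p$ with $s_p=a$ on $B$, and compare $p$ with the normalization of $pe^{u_j}$. In both cases, the limit $j\to\infty$ gives
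\[
\int_B\big(h(x,a+\xi)+h(x,a-\xi)-2h(x,a)\big)\,p(x)\dd x=0.
\]
The bracket is continuous and $B$ is arbitrary, so the bracket vanishes. Hence $h(x,a)=h(x,0)+f(x)\cdot a$.

In case (a), the assumption now reads $\int pf\cdot\nabla u\dd x=0$. In case (b), it reads $\int(h(x,0)\,p+f\cdot\nabla p)\dd x=0$. Applying this also to the normalization of $p+t\varphi$, for $\varphi\in C_c^\infty$ and small $t$, we obtain $h(\cdot,0)=\dv f$.
\end{proof}

\begin{lemma}\label{lem:key}
If $L$ is proper, then $g_p(x,a)=\int L((x,a),\cdot\,)\dd\nu_p^{\otimes(m-1)}$ does not depend on $a$, for every $p\in\mathcal P$.
\end{lemma}
\begin{proof}
Let $u$ be Lipschitz with compact support, and let $\nu^\pm$ be the law of $(X,s_p(X)\pm\nabla u(X))$ for $X\sim p$. We apply Lemma \ref{lem:osc} with constant weights. For $0<t<1/2$, the weights $1-t$ and $t$ on the slopes $0$ and $\pm1$ give
\[
\Phi\big((1-t)\nu_p+t\nu^\pm\big)=\lim_jR(p,q_j)\ge\Phi(\nu_p).
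\]
The weights $1-2t$, $t$, and $t$ on the slopes $0$, $1$, and $-1$ lead to $q=p$, and hence to
\[
\Phi\big((1-2t)\nu_p+t\nu^++t\nu^-\big)=\lim_jR(q_j,q_j)\le\lim_jR(q_j,p)=\Phi(\nu_p).
\]
The left-hand sides are polynomials in $t$. Differentiating at $t=0$ shows that the two numbers $\int g_p\dd(\nu^\pm-\nu_p)$ are non-negative and have a non-positive sum, so both vanish. By Lemma \ref{lem:null} (a),
\[
g_p(x,a)=g_p(x,0)+f_p(x)\cdot a\qquad\text{with}\qquad\dv(pf_p)=0,
\]
for every $p\in\mathcal P$. It remains to show that $f_p=0$.

If $d=1$, the function $pf_p$ is constant and integrable, and thus zero. Let $d\ge2$. Fix $x$, an index $i$, and a radial function $0\ne\varphi\in C_c^\infty$. For small $t>0$, the function $p_t(y)=p(y)+t(\partial_i\varphi)((y-x)/t)$ belongs to $\mathcal P$. The signed measure $\nu_{p_t}-\nu_p$ is supported by a fixed compact set and has total variation $O(t^d)$. Hence $f_{p_t}-f_p=O(t^d)$ locally uniformly, and
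\[
0=\int(p_tf_{p_t}-pf_p)(y)\cdot(\nabla\varphi)\Big(\frac{y-x}t\Big)\dd y=t^{d+1}\,(f_p(x))_i\int(\partial_i\varphi)^2\dd y+o(t^{d+1})+O(t^{2d}).
\]
Here we used that $\int\partial_i\varphi\,\partial_l\varphi\dd y=0$ for $l\ne i$. Since $2d>d+1$, it follows that $f_p(x)=0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:char}]
Part (i) is immediate from Lemma \ref{lem:key}.

For (ii), let $L$ be proper and fix $(x,a)$. By Lemmas \ref{lem:key} and \ref{lem:null} (b),
\[
L((x,a),(y,b))-L((x,0),(y,b))=b\cdot f(x,a;y)+\dv_yf(x,a;y)
\]
for some field $f$. Subtracting the same identity at $b=0$ shows that the mixed difference of $L$ in $a$ and $b$ equals $b\cdot f(x,a;y)$. It is linear in $b$ and, by symmetry of $L$, also in $a$. Thus $f(x,a;y)=K(x,y)^\top a$ with $K(x,y)=K(y,x)^\top$. Using symmetry once more, we arrive at \eqref{eq:ksd} with $L_0(x,y)=L((x,0),(y,0))$. All coefficients inherit continuity and polynomial growth from $L$.

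For any loss of the form \eqref{eq:ksd}, integration by parts gives $\E[K(x,X_2)s_p(X_2)+\dv_2K(x,X_2)]=0$. Inserting $s_q=s_p+\Delta_{q,p}$ then yields \eqref{eq:div}. So $L$ is proper if $K$ is positive semidefinite. Conversely, take distinct points $x_i$ and vectors $v_i$. Let $p$ be the uniform mixture of the laws $\mathcal N(x_i,t^2I)$, and let $q\propto pe^u$, where $u\in C_c^\infty$ satisfies $\nabla u(x_i)=v_i$. Letting $t\to0$ in \eqref{eq:div} shows that propriety implies $\sum_{i,j}v_i^\top K(x_i,x_j)v_j\ge0$.

For (iii), fix $(x,a)$ and put $h=L((x,a),\cdot\,)-L((x,0),\cdot\,)$. By Lemma \ref{lem:key}, the identity $\int h\dd\nu^{\otimes(m-1)}=0$ holds for every $\nu=\nu_p$. Apply Lemma \ref{lem:osc} to $p_2$, with $u=\log(p_1/p_2)$, slopes $0$ and $1$, and $w(y)=\log(te^y+1-t)$. It shows that $t\nu_{p_1}+(1-t)\nu_{p_2}$ is a limit of measures $\nu_{q_j}$. By induction on the number of components, the identity extends to all finite convex combinations of the $\nu_p$. Since $h$ is symmetric, polarization gives
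\begin{equation}\label{eq:polar}
\int h\dd(\nu_{p_2}\otimes\dots\otimes\nu_{p_m})=0,\qquad p_2,\dots,p_m\in\mathcal P.
\end{equation}

For smooth functions $\psi$ of $z_1,\dots,z_m$, define $\Pi_i\psi=\mathcal S_i(\nabla_{a_i}\psi|_{a_i=0})$ and $N_i=1-\Pi_i$. These operators commute with each other and with integration over the other variables. By Lemma \ref{lem:null} (b), $N_i$ annihilates every smooth function of $z_i$ of polynomial growth that integrates to zero under all $\nu_p$. Applying this to \eqref{eq:polar}, one variable at a time, gives $N_2\cdots N_mh=0$.

Thus $N_2\cdots N_mL$ does not depend on $a_1$. It is therefore annihilated by $\Pi_1$, and equals $L_0:=N_1\cdots N_mL$. The function $L_0$ is symmetric, so it depends on none of the $a_i$. Now expand $L=\prod_i(N_i+\Pi_i)L$. The term without a factor $\Pi_i$ is $L_0$, and by symmetry all terms with exactly one such factor vanish. Each remaining term contains some product $\Pi_i\Pi_j$, and is thus obtained by applying $\mathcal S_i\mathcal S_j$ to a matrix function which does not depend on $a_i$ and $a_j$. Relabeling the variables and symmetrizing completes the proof.
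\end{proof}

\section{Additional material for Section \ref{sec:lower}}\label{app:lower}
We need the following extension theorem, whose constant does not depend on the dimension. It is due to \citet{W73}, and the explicit formula is Theorem 3.4 of \citet{ALM18}.

\begin{theorem}\label{thm:wells}
Let $\emptyset\ne E\subset\R^d$ and $M>0$. Suppose that $f:E\to\R$ and $g:E\to\R^d$ satisfy
\[
f(x')\le f(x)+\tfrac12\big(g(x)+g(x')\big)\cdot(x'-x)+\tfrac M4|x-x'|^2-\tfrac1{4M}|g(x)-g(x')|^2
\]
for all $x,x'\in E$. Let $\psi$ be the convex envelope of
\[
y\mapsto\inf_{x\in E}\big\{f(x)+g(x)\cdot(y-x)+\tfrac M2|y-x|^2\big\}+\tfrac M2|y|^2.
\]
Then $T=\psi-\frac M2|\cdot|^2$ has an $M$-Lipschitz gradient, and $T=f$ and $\nabla T=g$ on $E$.
\end{theorem}

\begin{proof}[Proof of Lemma \ref{lem:repair}]
\emph{Step 1: Regular points.} Let $\|Z_i^u\|$ be the supremum of $|Z_i^u|$ over the unit sphere of $u^\perp$. We call $x$ regular for $Z$ if $|x|\ge\sqrt d/2$ and
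\[
\|Z_i^{\widehat x}\|\le8\sqrt{d\log(i+2)},\qquad i=0,\dots,k.
\]
These norms are controlled by a classical net argument [see Chapter 6 of \citet{K85}]. On a great circle, $Z_i^u$ is a trigonometric polynomial of degree at most $i$. For $i\ge1$, Bernstein's inequality thus bounds $\|Z_i^u\|$ by twice the maximum over a $1/(4i)$-net, and there is such a net with at most $(1+8i)^d\le(i+2)^{3d}$ points. The value at each point is standard normal, and so is $Z_0^u$. Hence the $i$-th condition fails with probability at most $2(i+2)^{-5d}$, and these bounds sum to less than $e^{-d}$.

Let $E$ be the closed set of points that are regular for both $Z$ and $Z'$. Since $\gamma(|x|<\sqrt d/2)\le e^{-d/4}$, we have
\begin{equation}\label{eq:bad}
\E\,\gamma(E^c)\le3e^{-d/4}.
\end{equation}

\emph{Step 2: A global Taylor bound.} Write $\widetilde Z(y)=Z(\widehat y)$, and let $x$ be regular for $Z$. By \eqref{eq:expand}, $|\widetilde Z(x)|\le C\sqrt d$ and $|\nabla\widetilde Z(x)|\le C\sqrt k$. We claim that
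\begin{equation}\label{eq:taylor}
\big|\widetilde Z(y)-\widetilde Z(x)-\nabla\widetilde Z(x)\cdot(y-x)\big|\le\frac{Ck}{\sqrt d}\,|y-x|^2\qquad\text{for all }y\ne0.
\end{equation}
Put $u=\widehat x$, $\widehat y=au+b$ with $b\perp u$, and $\tau=|y-x|/|x|$. Then $|\widehat y-u|\le2\tau$, so that $|b|\le2\tau$ and $1-a\le2\tau^2$. The remainder in \eqref{eq:taylor} equals
\[
(a^k-1)Z_0^u+\sqrt k\Big(a^{k-1}-\frac{|y|}{|x|}\Big)Z_1^u(b)+\sum_{i=2}^k\binom ki^{1/2}a^{k-i}Z_i^u(b).
\]
We have $|a^k-1|\le2k\tau^2$, as well as $|a^{k-1}-1|\le\min\{2,2k\tau^2\}\le2\sqrt k\,\tau$ and $\big||y|/|x|-1\big|\le\tau$. The first two terms are therefore bounded by $Ck\sqrt d\,\tau^2$. The numbers $\pi_i=\binom ki a^{2(k-i)}|b|^{2i}$ are binomial probabilities with $\sum_ii(i-1)\pi_i=k(k-1)|b|^4$. So the last term is bounded by
\[
\sum_{i\ge2}\sqrt{\pi_i}\,\|Z_i^u\|\le\Big(\sum_{i\ge2}i(i-1)\pi_i\Big)^{1/2}\Big(\sum_{i\ge2}\frac{64\,d\log(i+2)}{i(i-1)}\Big)^{1/2}\le Ck\sqrt d\,\tau^2.
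\]
Since $\tau^2\le4|y-x|^2/d$, this proves \eqref{eq:taylor}. We have not restricted the degree, so the same bounds hold for $Z'$ with $k'$ in place of $k$.

\emph{Step 3: The extension.} Let $M=1/100$. As $\sigma k+\varepsilon k'\le2c_1\sqrt d$, we can fix $c_1$ so small that
\[
|F(y)-F(x)-\nabla F(x)\cdot(y-x)|\le\tfrac M2|y-x|^2,\qquad x\in E,\ y\ne0.
\]
For $x,x'\in E$ and all $y$, including $y=0$ by continuity, this implies
\[
F(x')+\nabla F(x')\cdot(y-x')-\tfrac M2|y-x'|^2\le F(x)+\nabla F(x)\cdot(y-x)+\tfrac M2|y-x|^2.
\]
At $y=\frac12(x+x')+\frac1{2M}(\nabla F(x')-\nabla F(x))$, this is the hypothesis of Theorem \ref{thm:wells} for $(F,\nabla F)$. If $E\neq\emptyset$, let $T$ be the resulting extension. It satisfies (R1). It is measurable in $(G,G',y)$, since the explicit formula is an infimum of a continuous function over the sections of a closed subset of a Euclidean space. The difference $\nabla T-\nabla F$ is locally Lipschitz away from the origin and vanishes on $E$, so $\nabla^2T=\nabla^2F$ almost everywhere on $E$.

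On $E$ we have $|F|\le C\sqrt d$ and $|\nabla F|^2\le C(\sigma^2k+\varepsilon^2k')\le C\sqrt d$. Expanding $T$ around a nearest point of $E$ gives
\[
|T(y)|\le C\sqrt d+M\operatorname{dist}(y,E)^2.
\]
If $\gamma(E)\ge1/2$, Gaussian concentration gives $\gamma(\operatorname{dist}(\cdot,E)>t)\le e^{-t^2/2}$, and therefore
\begin{equation}\label{eq:exp}
\int e^{12|T|}\dd\gamma\le e^{C\sqrt d}.
\end{equation}

\emph{Step 4: The Fisher information.} Put $Y=F/v$, and let $\xi$ be standard normal. The correlation of $Y(x)$ and $Y(y)$ lies between $0$ and $(\widehat x\cdot\widehat y)^k$, and
\begin{equation}\label{eq:overlap}
\iint(\widehat x\cdot\widehat y)^k\,\gamma(\mathrm dx)\,\gamma(\mathrm dy)=\frac{(k-1)!!}{d(d+2)\cdots(d+k-2)}\le(k/d)^{k/2}=\delta^4.
\end{equation}
Expanding a function $\varphi$ in Hermite polynomials, we obtain $\Var\int\varphi(Y)\dd\gamma\le\delta^4\Var\varphi(\xi)$. Thus the functions
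\[
\chi_i(\eta)=\int Y^ie^{\eta Y}\dd\gamma-\E\big[\xi^ie^{\eta\xi}\big]
\]
satisfy $\E|\chi_i(\eta)|\le C\delta^2$ for $i\le3$ and $|\eta|\le5$. As $\chi_i'=\chi_{i+1}$, it follows that $\E\sup_{|\eta|\le5}|\chi_i(\eta)|\le C\delta^2$ for $i\le2$. Let $\Omega_0$ be the event on which
\[
\gamma(E^c)\le e^{-d/8},\qquad\int e^{12|Y|}\dd\gamma\le e^{\sqrt d},\qquad\max_{i\le2}\sup_{|\eta|\le5}|\chi_i(\eta)|\le\delta.
\]
Since $k/d\le1/(\sigma\sqrt d)$, we have both $\delta=o(1)$ and $d^{-1}\log(1/\delta)=o(1)$. By \eqref{eq:bad} and Markov's inequality, $\Omega_0$ has probability $1-o(1)$. On $\Omega_0$, the bound \eqref{eq:exp} and the Cauchy--Schwarz inequality give
\begin{equation}\label{eq:off}
\int_{E^c}\big(e^{6|T|}+e^{6|Y|}\big)\dd\gamma\le e^{-d/16+C\sqrt d}\le\delta/d.
\end{equation}
Now $T=vY$ on $E$, $v^{-2}\le d$, and $4v\le5$. Hence
\[
\int(T/v)^ie^{\vartheta T}\dd\gamma=\E\big[\xi^ie^{\vartheta v\xi}\big]+O(\delta),\qquad i\le2,\quad|\vartheta|\le4.
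\]
An exponential tilt of $\xi$ has variance one, so $A''(\vartheta)=v^2(1+O(\delta))=\sigma^2(1+o(1))$ uniformly in $|\vartheta|\le4$. This proves (R2). The case $i=0$ gives $A(\vartheta)=\vartheta^2v^2/2+O(\delta)$, which together with \eqref{eq:off} yields the two bounds of the lemma. Outside $\Omega_0$, we redefine $T(x)=\sigma x_1$, which belongs to $\mathfrak T(d,\sigma)$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:decouple}]
We use the planting device of \citet{AC08}, that is, we draw the sample first and the field afterwards. The assumption says that $\delta\le(nd)^{-8}$.

Let $\mu$ be the joint law of $(G,G',X_1,\dots,X_n)$. Let $Q$ be the measure with density $\prod_jf_\vartheta(x_j)$ with respect to the product of the law of $(G,G')$ and $\gamma^{\otimes n}$. By Lemma \ref{lem:repair}, the restrictions of $\mu$ and $Q$ to $\Omega_0$ differ by at most $(1+C\delta)^n-1=o(1)$ in total variation.

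The total mass of $Q$ may be large, so we restrict it to well separated samples. Put $r_0=(k/d)^{1/4}$, so that $r_0^k=\delta^2$, and let
\[
S=\big\{|\widehat x_i\cdot\widehat x_j|\le r_0\text{ for all }i\ne j\big\}.
\]
By \eqref{eq:overlap} and Markov's inequality, a given pair violates this condition with $\gamma^{\otimes2}$-probability at most $\delta^2$. Moreover,
\begin{equation}\label{eq:mass}
\E\prod_jf_\vartheta(x_j)=\exp\Big(\vartheta^2\sum_{i<j}\Cov\big(F(x_i),F(x_j)\big)\Big).
\end{equation}
Using the above comparison and \eqref{eq:mass} for two points at a time, we get
\[
\mu(\Omega_0\cap S^c)\le n^2\big(C\delta+e^{v^2}\delta^2\big)=o(1).
\]
Hence $\mu(\Omega_0\cap S)$ and $Q(\Omega_0\cap S)$ both equal $1+o(1)$. On $S$, the expression \eqref{eq:mass} is $1+O(n^2\delta^2)$. So $Q(S)\le1+o(1)$, and therefore $Q(S\setminus\Omega_0)=o(1)$. It follows that $\mu$ is within $o(1)$ of the restriction of $Q$ to $S$.

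Under this restriction, the marginal of the sample is within $o(1)$ of $\gamma^{\otimes n}$. Given the sample, $(G,G')$ is Gaussian with identity covariance and mean
\[
\vartheta\sum_{j=1}^n\big(\sigma\,\widehat x_j^{\otimes k},\ \varepsilon\,\widehat x_j^{\otimes k'}\big),
\]
because $\sum_jF(x_j)$ is linear in $(G,G')$.

Consider two tensors of the form \eqref{eq:basis} that belong to different sample points $x_i$ and $x_j$. Up to a factor of at most $k^2$, their inner product is an average over permutations of inner products of unit tensors. In each of these, at least $k-4$ positions pair $\widehat x_i$ with $\widehat x_j$. On $S$, the inner product is thus at most $k^2r_0^{k-4}$ in absolute value. The same holds with $k'$ in place of $k$, and both bounds are at most $4d^4r_0^{k/2}=4d^4\delta$.

Consequently, given a sample in $S$, the vector $(W(\widehat x_j))_{j\le n}$ is Gaussian of dimension at most $2nd^2$. Its covariance differs from the identity by at most $8nd^6\delta$ in Hilbert--Schmidt norm. Its mean differs from $(\vartheta\mathbf e,\dots,\vartheta\mathbf e)$ by at most $Cn^{3/2}d^5\delta$ in Euclidean norm. Both quantities are $o(1)$. The formula for the Kullback--Leibler divergence of Gaussian laws and Pinsker's inequality complete the proof.
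\end{proof}

\end{document}
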